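# A Trichotomy for Semantic Indexing with General Prior Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which semantic similarities can be searched without scanning the database. Each of $n$ images is a vector of probabilities over $K$ categories, and images are compared by $x^TSy$ for a nonnegative prior matrix $S$. We classify every class of priors that is closed under submatrices, rescaling of rows and columns, and limits. For each target precision in $(0,1)$, apart from at most one critical value, the number of images that must be kept to answer all queries is, in the worst case, $K^{O(1)}$, $K^{\Theta(\log K)}$ or $2^{\Theta(K)}$. Two families of submatrices decide which case holds. In the first case a query needs one lookup in a table of polynomial size, and there is also an index of linear size with query time sublinear in $n$. In the other two cases, assuming the Orthogonal Vectors Conjecture, no index with polynomial preprocessing has query time $n^{1-\delta}$ for any $\delta>0$. A parallel dichotomy holds for additive error.

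## 1. Introduction

Semantic retrieval describes an image by the probabilities that it shows a horse, a dog, and so on, and compares two images by the expected similarity of their categories. Deng, Berg and Fei-Fei [13] wrote this as $Sim(x,y)=x^TSy$, where the prior $S$ records how closely the categories are related. They constructed hash functions for diagonally dominant priors and for priors derived from a tree.

An attraction of their design is that any prior can be substituted, for example one taken from a graph of concepts or mined from text. This raises the question of which priors still permit fast retrieval, and at what precision. Hashability does not settle it. The identity matrix is hashable, yet conditionally hard to search at any fixed precision [10, 22]. We will also see priors that are not hashable and are easy to search.

Our main result is **a classification of all closed classes of priors, with the exact precision at which indexing breaks down.** There are only two obstructions. One is that the class contains every identity matrix. The other is that it contains every matrix with entries in $\{q,1\}$, which blocks precision above $q$. Without these obstructions, any database can be replaced by $K^{O(1)}$ of its images. The second obstruction raises this number to $K^{\Theta(\log K)}$, and the first to $2^{\Theta(K)}$. Away from the critical precision, no intermediate growth occurs.

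Our second result is that **sampling categories from the query attains every precision below the critical one.** A constant number of sampled categories serves as the key to a table of answers. We also reach the same precision in linear space, however large $K$ is. Under the Orthogonal Vectors Conjecture, no index with polynomial preprocessing and query time $n^{1-\delta}$ passes the critical precision, whether or not it is based on hashing.

## 2. Related Work

We discuss work on inner product search, representative subsets, uniform convergence, and lower bounds.

Hashing gives sublinear search, with constant additive error, for inner products of vectors of bounded Euclidean length [8, 20]. This covers positive semidefinite priors. Chazelle and Welzl [9] treat range searching in Boolean set systems of bounded VC dimension, and we borrow their reweighting technique. Sampling coordinates to find large inner products goes back to Cohen and Lewis [12]. Gopalan *et al.* [15] study the communication needed to estimate one value $x^TSy$ for general $S$. These works do not determine which priors can be searched.

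Our shortlists are known as regret-minimizing sets [18] and are related to kernels for directional width [3]. The $2^{O(K)}$ upper bound is a standard volume argument. The $K^{O(\log K)}$ upper bound uses sparse approximation of mixed strategies [17]. The quantity bounded in Lemma A.5 is a form of total sensitivity [16].

Scale-sensitive dimensions characterize uniform convergence [5], and Aiyer *et al.* [4] identify the optimal additive scale. We need a one-sided multiplicative version, which we derive from the disambiguation lemma of Alon *et al.* [6]. That lemma gives only quasi-polynomial covers, and polynomial ones need not exist [6]. Our linear-space index therefore uses domination by mixtures in place of covering.

Conditional hardness of approximate inner product search was developed in [2, 10, 22]. The time lower bound for identity priors is essentially theirs. We combine Rubinstein's protocol [22] with the row and column encoding of Ambainis [7] to obtain hardness for bounded, two-valued priors. A similar quasi-polynomial scale appears in free games [1].

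## 3. Classifying Priors for Retrieval

### 3.1. Priors and evaluation criteria

A *prior* is a nonnegative matrix $S$. Its *size* is the larger of its two dimensions. Rows are the categories of database images and columns are those of queries. We allow rectangular priors because restricting the two sides to different categories gives a submatrix.

For a database of $n$ vectors, put $\mathrm{opt}(y)=\max_x x^TSy$. We use two criteria.

* An answer $x$ has *precision* $p$ if $x^TSy\ge p\cdot\mathrm{opt}(y)$. This is the criterion of [13] at rank one, with $Sim$ as ground truth. Vectors may have any entries in $[0,1]$.
* An answer has *error* $\varepsilon$ if $x^TSy\ge\mathrm{opt}(y)-\varepsilon$. Here $S$ has entries in $[0,1]$, and vectors are nonnegative and sum to one.

All our lower bounds use vectors that sum to one.

A *shortlist* is a subset of the database that contains an acceptable answer for every query. Given a set of priors and a criterion, let $N(K)$ be the least number such that every database, under every prior of size at most $K$ in the set, has a shortlist of at most $N(K)$ images.

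A *class* is a nonempty set of priors closed under three operations: taking submatrices, with rows and columns in any order; multiplying a row or column by a positive number; and taking entrywise limits. A *bounded class* is a nonempty set of $[0,1]$-valued priors closed under submatrices and limits. Every set of priors generates a class. Our upper bounds then apply to the original set, while our lower bounds concern the class.

An *$\{\alpha,\beta\}$-matrix* is a matrix all of whose entries are $\alpha$ or $\beta$.

### 3.2. The three regimes

The *critical precision* of a class $\mathcal C$ is

$$p^*=\inf\big(\{1\}\cup\{q\in[0,1):\ \mathcal C\text{ contains every }\{q,1\}\text{-matrix}\}\big).$$

**Theorem 1.** *Let $\mathcal C$ be a class and fix a precision $p\in(0,1)$.*

* *(E) If $\mathcal C$ contains every identity matrix, then $N(K)=2^{\Theta(K)}$.*

*Otherwise $p^*>0$, and:*

* *(Q) if $p>p^*$, then $N(K)=K^{\Theta(\log K)}$;*
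* *(P) if $p<p^*$, then $N(K)=K^{O(1)}$.*

The *critical error* of a bounded class $\mathcal A$ is

$$\varepsilon^*=\sup\big(\{0\}\cup\{\beta-\alpha:\ \mathcal A\text{ contains every }\{\alpha,\beta\}\text{-matrix}\}\big).$$

**Theorem 2.** *Let $\mathcal A$ be a bounded class and fix an error $\varepsilon>0$.*

* *(Q) If $\varepsilon<\varepsilon^*$, then $N(K)=K^{\Theta(\log K)}$.*
* *(P) If $\varepsilon>\varepsilon^*$, then $N(K)=K^{O(1)}$.*

Both theorems are unconditional. Implied constants, here and below, depend on the class and on $p$ or $\varepsilon$.

## 4. Efficient indexing

### 4.1. Two indexes

We give each image a *profile* $f_x$, a function from columns to $[0,1]$, and each query a distribution $\nu$ on columns.

For additive error, $f_x(j)=(x^TS)_j$ and $\nu=y$. For precision, let $\mu_j=\max_x(x^TS)_j$ be the best score in the database on column $j$. Discard columns with $\mu_j=0$ and set

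$$f_x(j)=\frac{(x^TS)_j}{\mu_j},\qquad \nu_j=\frac{y_j\mu_j}{\sum_l y_l\mu_l}.\tag{1}$$

If the last denominator is zero, every answer is acceptable. Otherwise $\nu f_x=\sum_j\nu_jf_x(j)$ is proportional to $x^TSy$.

The first index stores, for each $m$-tuple of columns, an image whose profile has the largest sum on that tuple. A query draws $m$ columns independently from $\nu$ and returns the stored image. Apart from the weights $\mu_j$, the key is a concatenation of the multinomial hash that [13] uses for the identity prior.

The second index stores a small set of landmark images and a short list of exceptions for each column. Every image is nearly dominated by a mixture of landmarks, except on the columns that list it. A query examines the landmarks and the lists of a few sampled columns.

**Theorem 3.** *In case (P) of either theorem there is a constant $m$ such that each index below returns an acceptable answer to any given query with probability at least $0.99$.*

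*(a) A table with at most $K^m$ entries, together with the weights $\mu_j$. A query takes $O(K)$ time and makes one table lookup.*

*(b) An index of $O(nK)$ words, built in expected polynomial time with an exponent independent of the class. A query takes time $O(K)+n^{1-1/(m+2)}\,\mathrm{polylog}(nK)$.*

*In case (Q), part (a) holds with $m=O(\log K)$.*

Time here counts arithmetic operations. Since $m$ does not depend on $n$, part (a) also gives precision at rank $k$: apply it to the averages of all $k$-subsets of the database. Each table entry is then the top $k$ images for its tuple.

### 4.2. Limits of indexing

The *Orthogonal Vectors Conjecture* (OVC) states that for every $\delta>0$ there is a $c$ for which no randomized algorithm decides in time $O(M^{2-\delta})$ whether two sets of $M$ vectors in $\{0,1\}^{c\log M}$ contain an orthogonal pair, one from each set. In the lower bounds, a two-valued prior is presented by its $0/1$ pattern, and an index need only succeed with probability $2/3$.

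**Theorem 4.** *Suppose that case (Q) or (E) holds.*

*(a) Assume OVC. For all $C,\delta>0$ there is a $\Lambda$ such that no index has preprocessing time $O(n^C)$ and query time $O(n^{1-\delta})$ on all priors of the class with*

$$K\le 2^{\Lambda\sqrt{\log n}}\ \text{ in case (Q)},\qquad K\le\Lambda\log n\ \text{ in case (E)}.$$

*(b) Unconditionally, no index for the class with $(nK)^{O(1)}$ cells of $O(\log nK)$ bits answers queries with $O(1)$ probes, even if $K^{O(1)}$ fixed cells may be read for free.*

The ranges in (a) are tight up to the constant $\Lambda$. If $\Lambda$ is small enough, the shortlists of Theorems 1 and 2 have at most $\sqrt n$ images and can simply be scanned.

## 5. Examples

### 5.1. Hashable priors

The collision probability of two independent hashes is the inner product of their output distributions. Every prior that is hashable in the sense of [13] is therefore positive semidefinite.

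Let $A$ be an $r\times r$ submatrix of a positive semidefinite prior with entries in $[0,1]$, and let $H$ be a Hadamard matrix of order $r$. The entries of $A$ are inner products of vectors of length at most one, so $\sum H_{ij}A_{ij}\le r^{3/2}$. The $\{\alpha,\beta\}$-matrix with pattern $H$ makes this sum at least $(\beta-\alpha)r^2/2-r^{3/2}$. Hence $\varepsilon^*=0$.

### 5.2. Hierarchical and flat priors

Under the precision criterion, flat priors are in case (E).

A class generated by tree priors is never in case (Q). An $r\times r$ submatrix involves one of $2^{O(r\log r)}$ tree shapes. After rescaling, the logarithm of each entry is a sum of three out of $O(r)$ parameters; zeros may first be replaced by tiny positive values. Counting cells in a hyperplane arrangement, thresholding yields only $2^{O(r\log r)}$ of the $2^{r^2}$ patterns. So $p^*=1$.

Consider the prior of [13], which is $1-\text{height}/h$ evaluated at the lowest common ancestor. Fix the root height $h$ and allow the root at most $b$ children. Among any $b+1$ positive diagonal entries of a rescaled submatrix $A$, two come from the same child. They satisfy $A_{ii}A_{jj}\le h^2A_{ij}A_{ji}$, which excludes $I_{b+1}$. These priors are thus in case (P) at every precision below one.

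### 5.3. Priors beyond trees

Let $S_{ij}\in[0,1]$ be any nonincreasing function of distance in a planar graph of concepts. Balls in planar graphs have bounded VC dimension [11], so thresholded submatrices omit some pattern, and $\varepsilon^*=0$. Such priors need not be hashable. On a path with three vertices, the indicator of distance at most one has determinant $-1$.

Unrestricted multiple inheritance behaves differently. Giving each chosen pair of categories its own parent realizes every $\{0,1-1/h\}$-matrix, so $\varepsilon^*\ge1-1/h$.

Finally, every critical precision $q\in(0,1)$ occurs. The class generated by all priors with entries in $[q,1]$ satisfies $q^2A_{11}A_{22}\le A_{12}A_{21}$. It therefore omits $I_2$ and has $p^*=q$.

## 6. Conclusion

For closed classes of priors, identity matrices and arbitrary two-valued matrices are the only obstructions to polynomial shortlists. Under OVC, the same two obstructions determine the precision attainable in time $n^{1-\delta}$ after polynomial preprocessing, and category sampling attains it.

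The theorems make no claim at the critical value itself. The general bound on $m$ comes from compactness, although Lemma A.3 is explicit once a shattering dimension is known. The results are asymptotic and have not been tested experimentally.

## A. Proofs

Throughout, $F$ is a finite list of functions from a finite set $J$ to $[0,1]$, and $0<q\le1$ and $\gamma>0$. We write $\hat\nu$ for the empirical distribution of $m$ independent draws from $\nu$. Logarithms written $\log$ are to base two.

**Definition A.1.** $F$ is *$(q,\gamma,m)$-stable* if, for every distribution $\nu$ on $J$,

$$\mathbb E\max_{f\in F}\,(q\,\hat\nu f-\nu f)\le\gamma.$$

$F$ *$(q,\gamma)$-shatters* $J_0\subseteq J$ if there is a level $a\ge0$ such that, for every $Q\subseteq J_0$, some $f\in F$ has $qf\ge a+\gamma$ on $Q$ and $f\le a$ on $J_0\setminus Q$.

The first lemma is from [6], and we include its short proof. A family of partial $0/1$ functions *shatters* a set if it realizes every fully defined pattern on that set.

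**Lemma A.2.** *Let $H$ be a nonempty family of partial $0/1$ functions on $M$ points that shatters no set of more than $d$ points. There is a family of at most $(M+1)^{d\log(M+1)}$ total functions that contains an extension of each member of $H$.*

*Proof.* Let $s(H)\le(M+1)^d$ be the number of shattered sets, and put $H_{j,c}=\{h\in H:h(j)=c\}$. A set shattered by $H_{j,0}$ or $H_{j,1}$ omits $j$. If both shatter it, then $H$ also shatters its union with $\{j\}$. So $s(H)\ge s(H_{j,0})+s(H_{j,1})$.

To extend $h$, start with $H'=H$ and visit the points in order. At $j$, let $c$ maximize $s(H'_{j,c})$, breaking ties by a fixed rule. Write $c$ unless $h(j)=1-c$. In that case make a correction: write $1-c$ and replace $H'$ by $H'_{j,1-c}$.

Each correction at least halves $s(H')$, and $h$ stays in $H'$. So there are at most $d\log(M+1)$ corrections, and their positions determine the output. □

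**Lemma A.3.** *If $F$ does not $(q,\gamma)$-shatter any set of more than $d$ points, then it is $(q,\gamma+\Delta,m)$-stable with $\Delta=\log(2m+1)\sqrt{2d/m}$.*

*Proof.* Integrating over level sets gives

$$q\,\hat\nu f-\nu f-\gamma\le\int_0^1\big(\hat\nu\{qf\ge a+\gamma\}-\nu\{f>a\}\big)\,da.$$

It suffices to bound the expected maximum of the integrand by $\Delta$ for each fixed $a$.

Let $h_f$ be $1$ where $qf\ge a+\gamma$, be $0$ where $f\le a$, and be undefined elsewhere. Let $j_1,\dots,j_m$ be the sample and $j'_1,\dots,j'_m$ an independent copy. By Jensen's inequality, the expected maximum is at most

$$\mathbb E\max_f\frac1m\sum_l\big(\mathbf 1[qf(j_l)\ge a+\gamma]-\mathbf 1[f(j'_l)>a]\big).$$

Apply Lemma A.2 to the functions $h_f$ on the sampled points, obtaining a family $\Phi$. An extension $\phi$ of $h_f$ satisfies $\mathbf 1[qf\ge a+\gamma]\le\phi\le\mathbf 1[f>a]$.

Swapping $j_l$ with $j'_l$ changes neither $\Phi$ nor the joint law of the samples. With independent random signs $\sigma_l$, the expression is therefore at most

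$$\mathbb E\max_{\phi\in\Phi}\frac1m\sum_l\sigma_l\big(\phi(j_l)-\phi(j'_l)\big).$$

Given the samples, the standard bound for a maximum of subgaussian variables makes this at most $\sqrt{2\ln|\Phi|/m}\le\Delta$. □

**Lemma A.4.** *Let $\mathcal A$ be a bounded class, and put*

$$G(q)=\sup\big(\{0\}\cup\{q\beta-\alpha:\ \alpha<\beta,\ \mathcal A\text{ contains every }\{\alpha,\beta\}\text{-matrix}\}\big).$$

*If $\gamma>G(q)$, there is an $m_0$ such that, for all $m\ge m_0$ and $A\in\mathcal A$, the rows of $A$ together with the zero function are $(q,\gamma,m)$-stable.*

*Proof.* Fix $\gamma'$ with $G(q)<\gamma'<\gamma$. Adding the zero function increases the largest size of a shattered set by at most one. By Lemma A.3, it suffices to show that the sets $(q,\gamma')$-shattered by rows of members of $\mathcal A$ have bounded size.

Suppose not. Then every Boolean matrix $P$ is *realized*: for some level $a$ and some $A\in\mathcal A$ of the same shape, $A\le a$ where $P=0$ and $qA\ge a+\gamma'$ where $P=1$. Repeated rows of $P$ cause no difficulty, since we may first append columns that distinguish them.

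We use the induced Ramsey theorem for bipartite graphs [14, Sec. 9.3]. It says that for every $P$ and $k$ there is a Boolean matrix $P'$ such that each $k$-coloring of the ones of $P'$ has a submatrix equal to $P$ whose ones share a color. Apply it again to $P'$, with zeros in place of ones, to obtain $P''$.

Take $P$ to contain all $k\times k$ Boolean matrices. Realize $P''$, and color its entries according to $k$ equal intervals of $[0,1]$. We obtain a member of $\mathcal A$ that is entrywise within $1/k$ of the $\{\alpha_k,\beta_k\}$-matrix with pattern $P$. Choosing $\alpha_k$ and $\beta_k$ among its entries gives $q\beta_k-\alpha_k\ge\gamma'$.

Let $(\alpha,\beta)$ be a limit point of $(\alpha_k,\beta_k)$. By closure, $\mathcal A$ contains every $\{\alpha,\beta\}$-matrix. But $q\beta-\alpha\ge\gamma'>G(q)$, a contradiction. □

**Lemma A.5.** *If a class $\mathcal C$ omits some identity matrix, then $p^*>0$, and there is a $T$ such that, for all $S\in\mathcal C$ and $w\ge0$,*

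$$\sum_iw_i\max_jS_{ij}\le T\max_j\sum_iw_iS_{ij}.$$

*The same holds with rows and columns exchanged.*

*Proof.* Suppose $I_t\notin\mathcal C$. By closure, there is a $\tau\in(0,1)$ such that no $t\times t$ member has unit diagonal and all other entries at most $\tau$. In particular $p^*\ge\tau$.

Assume the left side is positive. After deleting zero rows and rescaling, we may assume that each row has maximum one and that $w$ is a distribution. Put $\lambda=\max_j(w^TS)_j$.

Draw $i_1,\dots,i_t$ independently from $w$, and let $j_a$ be the first column where row $i_a$ equals one. Then

$$\mathbb E\sum_{a\ne b}S_{i_aj_b}\le t^2\lambda.$$

If $t^2\lambda\le\tau$, some outcome gives an excluded submatrix. Its rows and columns are distinct because $\tau<1$. So $T=t^2/\tau$ works. The argument for columns is identical. □

**Lemma A.6.** *In the setting of Lemma A.5, the profiles in (1) have two properties.*

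*(i) Every query with $\mathrm{opt}(y)>0$ has $\max_x\nu f_x\ge1/T$.*

*(ii) For some $A\in\mathcal C$ with entries in $[0,1]$, each profile is a nonnegative combination of rows of $A$ with total weight at most $T$.*

*Proof.* (i) Rows with $(Sy)_i=0$ vanish on the support of $y$. On the other rows put $S'_{ij}=S_{ij}/(Sy)_i$. If $y_j>0$, then $(x^TS)_j\le(x^TSy)\max_iS'_{ij}$ for every $x$. The column form of Lemma A.5 gives

$$\sum_jy_j\mu_j\le\mathrm{opt}(y)\sum_jy_j\max_iS'_{ij}\le T\,\mathrm{opt}(y).$$

(ii) Divide each remaining column $j$ of $S$ by $\mu_j$, delete zero rows, and scale each row to have maximum one. Call the result $A$. Each profile is $w^TA$ for some $w\ge0$, and Lemma A.5 gives $\sum_iw_i\le T\max_jf_x(j)\le T$. □

**Lemma A.7.** *Let $F$ be $(q,\gamma,m)$-stable. Let $f^*$ maximize $\nu f$ and let $\hat f$ maximize $\hat\nu f$. Then $\mathbb E\,\nu\hat f\ge q\,\nu f^*-\gamma$, and for every $\eta>0$,*

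$$\Pr\big(\nu\hat f<q\,\nu f^*-\gamma-\eta\big)\le e^{-\eta^2m/2}.$$

*Proof.* Put $Z=q\,\hat\nu f^*-\max_f(q\,\hat\nu f-\nu f)$. Then $\nu\hat f\ge Z$ and $\mathbb EZ\ge q\,\nu f^*-\gamma$. Changing one draw changes $Z$ by at most $2/m$, so McDiarmid's inequality applies. □

**Lemma A.8.** *Fix $m$ and a rational $\eta\in(0,1)$. Let $F$ be $(q,\gamma,m)$-stable, with $n\ge2$ functions on at most $K$ points. There is an index with the space and preprocessing bounds of Theorem 3(b) that, given samples from $\nu$, runs in time $n^{1-1/(m+2)}\,\mathrm{polylog}(nK)$. With probability at least $1-1/n$ it returns an $f$ with*

$$\nu f\ge q\,\nu f^*-\gamma-5\eta.$$

*Proof.* Rounding all values down to multiples of $\eta$ costs $\eta$ in stability and $\eta$ in the optimum. It therefore suffices to treat rounded functions with a loss of $3\eta$. Put

$$r=\lceil n^{1/(m+2)}\rceil,\qquad \ell=\lceil\ln(2r)/(2\eta^2)\rceil,\qquad \rho=(\ell+3)(\ln n)/r.$$

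Call $j$ an *exception* for a tuple $(f,g_1,\dots,g_\ell)\in F^{\ell+1}$ if

$$\frac1\ell\sum_kg_k(j)<qf(j)-\gamma-\eta.$$

*Domination on a few columns.* Let $J'\subseteq J$ have at most $r$ points. Let $R(J')$ contain one maximizer for each $m$-tuple from $J'$, so that $|R(J')|\le r^m$.

Fix $f\in F$. By Lemma A.7, for each distribution $\nu$ on $J'$, some $g\in R(J')$ has $\nu g\ge q\,\nu f-\gamma$. By the minimax theorem, a single mixture of members of $R(J')$ is at least $qf-\gamma$ at every point of $J'$. It can be found by linear programming.

Draw $g_1,\dots,g_\ell$ from this mixture. By Hoeffding's inequality, the tuple has no exception in $J'$ with probability at least $1/2$. Repeat until this happens.

*Domination on most columns.* Let $J'$ consist of $r$ independent draws from a distribution $w$. The probability that some tuple has exceptions of $w$-mass above $\rho$, but none in $J'$, is at most $n^{\ell+1}e^{-\rho r}=n^{-2}$. So, redrawing $J'$ if necessary, we can give each $f$ a tuple with $g_1,\dots,g_\ell\in R(J')$ whose exceptions have mass at most $\rho$.

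*Balancing the lists.* Split $F$ into $r$ batches of at most $b=\lceil n/r\rceil$ functions. Keep a list $E_j$ for each $j$, initially empty. For each batch in turn, apply the previous step with $w_j$ proportional to $2^{|E_j|/b}$. Add $R(J')$ to the landmarks, and add each $f$ in the batch to the lists of its exceptions.

Since $2^z\le1+z$ on $[0,1]$, one batch multiplies $\sum_j2^{|E_j|/b}$ by at most $1+\rho$. At the end there are at most $r^{m+1}$ landmarks, and

$$|E_j|\le b(\log K+2\rho r)=O\big((n/r)(\log K+\log^2n)\big)\quad\text{for every }j.$$

Since $r^{m+1}=O(n)$, the construction takes expected polynomial time with an absolute exponent. The profiles and lists occupy $O(nK)$ words.

*Queries.* Draw $O(\eta^{-2}\log n)$ points from $\nu$, with empirical distribution $\tilde\nu$. With probability at least $1-1/n$, all $f\in F$ satisfy $|\tilde\nu f-\nu f|\le\eta$. Among the landmarks and the lists of the sampled points, return a function maximizing $\tilde\nu f$.

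If a sampled point is an exception for the tuple of $f^*$, then $f^*$ is a candidate. Otherwise one of the landmarks in that tuple has $\tilde\nu g\ge q\,\tilde\nu f^*-\gamma-\eta$. In both cases the output has $\nu f\ge q\,\nu f^*-\gamma-3\eta$. The bounds on landmarks and lists give the running time. □

**Proof of Theorem 3 and of the upper bounds in Theorems 1 and 2.** If a list containing zero is $(q,\gamma,m)$-stable, then any list of its nonnegative combinations of total weight at most $T$ is $(q,T\gamma,m)$-stable, by linearity.

*Case (P), precision.* Choose $\eta$ with $6T\eta\le p^*-p$. Let $\mathcal A$ consist of the members of $\mathcal C$ with entries in $[0,1]$. If $\mathcal A$ contains every $\{\alpha,\beta\}$-matrix with $\alpha<\beta$, rescaling shows that $\alpha/\beta\ge p^*$. Hence $G(p^*)=0$.

By Lemmas A.4 and A.6(ii), the profiles are $(p^*,\eta,m)$-stable for every large enough constant $m$. Lemmas A.7 and A.8 return an $f$ with

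$$\nu f\ge p^*\nu f^*-6\eta\ge p\,\nu f^*,$$

where the last step uses Lemma A.6(i). Taking $m$ large, and scanning when $n<100$, gives success probability $0.99$.

*Case (P), error.* Choose $\eta$ with $6\eta\le\varepsilon-\varepsilon^*$. Profiles are convex combinations of rows, and $G(1)=\varepsilon^*$. So they are $(1,\varepsilon^*+\eta,m)$-stable, and the same two lemmas apply.

*Case (Q).* By Hoeffding's lemma, any $K+1$ functions with values in $[0,1]$ are $(1,\sqrt{\ln(K+1)/(2m)},m)$-stable. Apply this to the rows and the zero function, using Lemma A.6 for precision. For any fixed $\eta$, the profiles are then $(1,\eta,m)$-stable with $m=O(\log K)$, and Lemma A.7 applies as before.

In all these cases the images in the table form a shortlist of size at most $K^m$.

*Case (E).* Consider the norm whose unit ball is the symmetric convex hull of the vectors $S^Tx$, on their span. Choose a maximal set of images whose vectors are pairwise more than $1-p$ apart. By volume, it has at most $(1+2/(1-p))^K$ members. Since $|z^Ty|\le\mathrm{opt}(y)$ on the unit ball, the member nearest to an optimal image has precision $p$. □

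For the lower bounds we use the following result of Rubinstein [22, Theorem 3.1]. Alice holds $u\in\{0,1\}^D$ and Bob holds $v\in\{0,1\}^D$. For each $L\in[2,D]$ there is an efficient protocol in which Alice receives a witness of $O(D\log L/L)$ bits, the players toss $O(\log D)$ shared coins, and Bob sends $O(L\log L)$ bits. If $u^Tv=0$, some witness makes Alice always accept. Otherwise she accepts each witness with probability at most $1/2$.

**Lemma A.9.** *Fix $\theta,\zeta\in(0,1)$. For large $D$ there are a Boolean matrix $B$ of size $2^{O(\sqrt D)}$, a set $W$ with $|W|\le2^{\zeta D}$, and probability vectors $x_{u,w}$ and $y_v$, for $u,v\in\{0,1\}^D$ and $w\in W$, such that:*

* *if $u^Tv=0$, then $x_{u,w}^TBy_v=1$ for some $w$;*
* *otherwise $x_{u,w}^TBy_v\le\theta$ for all $w$.*

*The same scores, up to a common positive factor, can be realized with an identity matrix of size $O(D)$. A randomized construction succeeds with probability $0.99$ and computes the matrix and each vector in time $2^{O(\sqrt D)}$.*

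*Proof.* Take $L$ to be a large constant, so that witnesses have at most $\zeta D$ bits. Repeat the verification a constant number of times to reduce false acceptance to $\theta/2$. Bob's combined message lies in an alphabet $\Sigma$ of constant size.

Following Newman [19], fix the coins by sampling. Place an independent coin string in each cell of an $s\times s$ grid. For a fixed triple $(u,v,w)$ with $u^Tv\ne0$, more than a fraction $\theta$ of the cells accept with probability at most $e^{-s^2\theta^2/2}$. A union bound over at most $2^{3D}$ triples shows that $s=O(\sqrt D)$ suffices.

Rows of $B$ are tuples $(i;Z_1,\dots,Z_s)$ with $i\le s$ and each $Z_j\subseteq\Sigma$. Columns are tuples $(j;z_1,\dots,z_s)$ with $j\le s$ and each $z_i\in\Sigma$. The entry is $\mathbf 1[z_i\in Z_j]$.

The distribution $x_{u,w}$ picks a uniform grid row $i$ and lists, for each of its cells, the messages that Alice accepts. The distribution $y_v$ picks a uniform grid column $j$ and lists Bob's messages in it. The row and column meet in a uniform cell, so $x_{u,w}^TBy_v$ is the fraction of accepting cells.

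For the identity version, use one category for each pair consisting of a cell and a symbol. Let $y_v$ put mass $1/s^2$ on Bob's message in each cell. Let $x_{u,w}$ put mass $1/(s^2|\Sigma|)$ on each accepted pair, and the remaining mass on one extra category that no query uses. □

**Proof of the lower bounds in Theorems 1 and 2.** Choose the prior and $\theta$ as follows.

* In case (E), use the identity version with $\theta<p$.
* In case (Q) for precision, the class contains every $\{q,1\}$-matrix for some $q<p$. Use entries $q+(1-q)B_{ij}$, with $q+(1-q)\theta<p$.
* In case (Q) for error, the class contains every $\{\alpha,\beta\}$-matrix for some $\beta-\alpha>\varepsilon$. Use entries $\alpha+(\beta-\alpha)B_{ij}$, with $(1-\theta)(\beta-\alpha)>\varepsilon$.

For $U\subseteq\{0,1\}^D$, let $X_U=\{x_{u,w}:u\in U,\ w\in W\}$. In each case we have the following property.

($*$) If some member of $U$ is orthogonal to $v$, then every acceptable answer $x_{u,w}\in X_U$ to the query $y_v$ has $u^Tv=0$.

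Take $D$ even, and let $U$ consist of all vectors of weight $D/2$. The complement of $u\in U$ is orthogonal to $u$ and to no other member of $U$. By ($*$), every shortlist has at least $\binom D{D/2}=2^{\Omega(D)}$ images. Priors of size at most $K$ allow $D=\Omega(\log^2K)$ in case (Q) and $D=\Omega(K)$ in case (E). □

**Proof of Theorem 4.** (a) We may assume $C\ge1$ and $\delta<1$. Put $\kappa=1/(4C)$, and let $c$ be given by OVC for the exponent $2-\kappa\delta^2/2$. Take an instance with $M$ vectors on each side and $D=c\log M$. Apply Lemma A.9 with $\zeta=\kappa\delta/c$.

Split the first side into groups $U$ of $n_0=M^\kappa$ vectors. Pad each $X_U$ with repeated images to size $n=n_0^{1+\delta}$. Since $D=O(\log n)$, the prior has the size stated in the theorem for a suitable $\Lambda$.

Build an index for each group, query it with every $y_v$, and test each returned vector for orthogonality. By ($*$), this finds an orthogonal pair with constant probability whenever one exists. Preprocessing takes total time $M^{3/2+o(1)}$, and the queries take

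$$M^{2-\kappa+o(1)}\,n^{1-\delta}=M^{2-\kappa\delta^2+o(1)}.$$

After a constant number of repetitions, this contradicts OVC.

(b) We use Pătraşcu's lower bound for partial match [21]. Suppose Alice holds a pattern in $\{0,1,\star\}^d$ and Bob holds $n_0$ strings in $\{0,1\}^d$. In any bounded-error protocol that decides whether some string matches, Alice sends $\Omega(d)$ bits or Bob sends $\Omega(\sqrt{n_0})$ bits.

Partial match is an orthogonality query in dimension $D=2d$. Take $D=c\log n_0$ and $\zeta=1/c$, with $c\to\infty$ slowly enough that Lemma A.9 applies and $K=n_0^{o(1)}$. Then $n\le n_0^2$.

Bob builds the index and sends its free cells. The players simulate the probes, Alice names the answer, and Bob sends the corresponding string for verification. By ($*$), this solves partial match. With $O(1)$ probes, Alice sends $O(\log n_0)=o(d)$ bits and Bob sends $n_0^{o(1)}$ bits, a contradiction. □

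## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

[2] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[3] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *JACM*, 2004.

[4] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. Preprint, 2026.

[5] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.

[6] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[7] A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 1996.

[8] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

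[9] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

[10] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. In *CCC*, 2018.

[11] V. Chepoi, B. Estellon, and Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.*, 2007.

[12] E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *J. Algorithms*, 1999.

[13] J. Deng, A. C. Berg, and L. Fei-Fei. Hierarchical semantic indexing for large scale image retrieval. In *CVPR*, 2011.

[14] R. Diestel. *Graph Theory*. Springer, 5th edition, 2017.

[15] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

[16] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

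[17] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

[18] D. Nanongkai, A. Das Sarma, A. Lall, R. J. Lipton, and J. Xu. Regret-minimizing representative databases. *PVLDB*, 2010.

[19] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.

[20] B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. In *ICML*, 2015.

[21] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 2011.

[22] A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018. arXiv:1803.00904.
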